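# The exact cost of recovering a dual solution from an inexact model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyurin's primal–dual gradient methods minimize a convex function, given by a $(\delta,L)$-model, under explicit convex constraints, and they also recover Lagrange multipliers. We determine how far their bounds on the duality gap can be improved. The norm is Euclidean, Slater's condition holds, and the dimension and the number of constraints are unrestricted. The method knows the accuracy of the model, a bound $R$ on the distance to a solution, and a bound $D\ge R$ on the radius of the domain of the Lagrangian.

For every prescribed number $N$ of oracle calls, we prove that the minimax duality gap over all deterministic and randomized methods equals the value of a convex program with $O(N)$ variables, and we give a method that attains it. The dual error alone has the same minimax value. For fixed $\delta,L$ and $N\ge2$, this value has order
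$$\frac{LRD}{N^2}+D\sqrt{\frac{L\delta}{N}}+\delta .$$
We compute it exactly when $R=D$ or $\delta\ge LD^2/(2N)$. For models with a Hölder error of exponent $\nu$, we find the sharp asymptotic constant in the rate $N^{-(1+3\nu)/2}$ for every ratio $D/R$.

**Keywords:** primal–dual method, model of a function, inexact oracle, lower complexity bound

## Introduction

A primal–dual method returns a solution together with multipliers that certify its quality [6, 7, 8]. Tyurin [1] constructed two such methods for objectives given by a $(\delta,L)$-model [2], a generalization of the inexact oracle of [3] that covers composite and universal [5] methods. For constant $\delta$ and $L$, his bounds on the duality gap are $O(LD^2/N+\delta)$ and $O(LD^2/N^2+N\delta)$. Here $D$ bounds the distance from the starting point to a minimizer of the Lagrangian at the output multiplier. It can be much larger than the distance $R$ to a solution. We ask for the best possible dependence on $R$, $D$ and $\delta$ together.

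For the primal error, the trade-off between speed and noise is known up to constant factors [3, 4]. Exact minimax results for the primal error are available with exact oracles [9, 10, 11, 12]. Zoll and Grimmer [13] study inexactly smooth functions with a subgradient oracle. They obtain an exactly optimal method at Hölder exponent zero, while their interpolation conditions at intermediate exponents are tight up to a constant. On the dual side, Grimmer and Wang [14] show that primal guarantees for exact oracles imply equally good certificates on a ball whose radius is the assumed distance to the solution. Other certificates are constructed in [15] and, for inexact oracles, in [16]. For $\delta=0$, an upper bound of order $LRD/N^2$ is to be expected from the known $O(LR/N^2)$ decay of averaged gradients in fast methods; see, for example, [8].

In this paper we find the exact minimax gap for inexact models in the Euclidean, dimension-free setting with known parameters. The lower bound concerns the true dual function and applies however the multipliers are computed. The exact value is for general convex models. For deterministic methods and vanishing $\delta$, we also show that smooth objectives with affine models are asymptotically at most twice as easy.

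## Primal–dual method

Consider the problem
$$f(x)\to\min_{x\in Q},\qquad Q=\{x\in\widetilde Q:\ F(x)\le0\}.\tag{1}$$
The set $\widetilde Q$ is a closed convex subset of a Euclidean space. The function $f$ and the $m$ components of $F$ are convex and continuous on $\widetilde Q$. We assume that (1) has a solution $x_*$, with value $f_*$. We also assume Slater's condition: some point in the relative interior of $\widetilde Q$ satisfies all constraints, and satisfies the non-affine ones strictly.

The dual function
$$g(z)=\sup_{x\in\widetilde Q}\,[-f(x)-\langle z,F(x)\rangle],\qquad z\in\mathbb R^m_+,$$
then has minimum $-f_*$. For $x\in Q$, the duality gap $f(x)+g(z)$ is the sum of two nonnegative terms, the *primal error* $f(x)-f_*$ and the *dual error* $g(z)+f_*$.

**Definition 1.** A continuous convex function $\ell_y$ on $\widetilde Q$ is a *$(\delta,L)$-model* of $f$ at $y$ if
$$0\le f(x)-\ell_y(x)\le\frac L2\|x-y\|^2+\delta\qquad\text{for all }x\in\widetilde Q.$$

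In the notation of [1], $\ell_y(x)=f_\delta(y)+\psi_\delta(x,y)$. Universal methods trade $\delta$ against $L$, so we let $\delta$ depend on the step $\mu=1/L$.

**Definition 2.** A *profile* is a nonconstant, nondecreasing, lower semicontinuous convex function $\delta:[0,\infty)\to[0,\infty]$ that is finite at some positive point. An *oracle with this profile* maps each $y\in\widetilde Q$ to a function $\ell_y$ that is a $(\delta(\mu),1/\mu)$-model at $y$ for every $\mu>0$. We put
$$\chi(\gamma)=\sup_{\mu\ge0}\Big[\frac{\mu\gamma^2}{2}-\delta(\mu)\Big],\qquad\gamma\ge0.$$

The same transform appears in [13]. It is convex in $\gamma^2$, finite for small $\gamma$, and satisfies $\chi(0)\le0$. We have two examples in mind.

- **Fixed $(\delta,L)$.** The profile equals $\delta$ on $[0,1/L]$ and $+\infty$ elsewhere. Then $\chi(\gamma)=\gamma^2/(2L)-\delta$.
- **Hölder error.** Let $0\le f(x)-\ell_y(x)\le\frac{M}{1+\nu}\|x-y\|^{1+\nu}$, where $0<\nu\le1$. This is equivalent to the profile $\delta(\mu)=\sup_{r\ge0}[\frac{M}{1+\nu}r^{1+\nu}-\frac{r^2}{2\mu}]$, $\delta(0)=0$. Then $\chi(\gamma)=M^{-1/\nu}\gamma^p/p$, where $p=1+1/\nu$.

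**Definition 3.** A *schedule* consists of nonnegative numbers $\kappa$ and $\alpha_k,\beta_k,B_k$, $1\le k\le N$, such that $A_N>0$ and $w_k\le B_k\le W_k$, where
$$w_k=\alpha_k+\kappa\beta_k,\qquad W_k=\sum_{i\le k}w_i,\qquad A_N=\sum_{k\le N}\alpha_k .$$
For $w_k>0$ put $\mu_k=(\alpha_k^2+\kappa\beta_k^2)/B_k$. The *cost* of the schedule for radii $R,D$ is
$$\frac1{A_N}\Big[\frac{D^2+\kappa R^2}{2}+\sum_{k:\,w_k>0}B_k\,\delta(\mu_k)\Big].\tag{2}$$

Algorithm 1 averages the multipliers of its subproblems, as in [1]. Its step has the form used in [22], and the coefficients $B_k$ come from the intermediate gradient method [4]. It keeps two auxiliary sequences: $u_k$ will be compared with a minimizer of the Lagrangian, and $v_k$ with $x_*$.

> **Algorithm 1. Primal–dual method with two auxiliary sequences**
>
> **Input:** $x_0\in Q$ and a schedule of finite cost. Put $u_0=v_0=x_0$.
>
> For $k=1,\dots,N$: if $w_k=0$, keep $x,u,v$ unchanged and put $z_k=0$. Otherwise:
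>
> 1. Put $y_k=\big(\alpha_ku_{k-1}+\kappa\beta_kv_{k-1}+(B_k-w_k)x_{k-1}\big)/B_k$.
> 2. Obtain the model $\ell_k$ at the projection of $y_k$ onto $Q$.
> 3. Minimize $\ell_k(x)+\|x-y_k\|^2/(2\mu_k)$ over $Q$. Let $\tilde x_k$ be the minimizer, and let $z_k$ be a multiplier for $F(x)\le0$.
> 4. Put $G_k=(y_k-\tilde x_k)/\mu_k$, $\ u_k=u_{k-1}-\alpha_kG_k$ and $v_k=v_{k-1}-\beta_kG_k$.
> 5. Put $x_k=\big(B_k\tilde x_k+(W_k-B_k)x_{k-1}\big)/W_k$.
>
> **Output:** $x_N$ and $\bar z_N=A_N^{-1}\sum_k\alpha_kz_k$.

**Theorem 1.** *The output satisfies $x_N\in Q$ and, for every $x\in\widetilde Q$,*
$$f(x_N)\le f(x)+\langle\bar z_N,F(x)\rangle+\frac1{A_N}\Big[\frac{\|x-x_0\|^2+\kappa\|x_*-x_0\|^2}{2}+\sum_{k:\,w_k>0}B_k\delta(\mu_k)\Big].$$
*In particular, suppose that $\|x_*-x_0\|\le R$ and that the supremum defining $g(\bar z_N)$ is attained within distance $D$ of $x_0$. Then $f(x_N)+g(\bar z_N)$ is at most the cost (2).*

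*Proof.* Each $x_k$ is a convex combination of points of $Q$. Fix $k$ with $w_k>0$. The point $\tilde x_k$ minimizes $\ell_k+\langle z_k,F\rangle+\|\cdot-y_k\|^2/(2\mu_k)$ over $\widetilde Q$, and $\langle z_k,F(\tilde x_k)\rangle=0$. Since $f\ge\ell_k$,
$$f(x)+\langle z_k,F(x)\rangle\ge\ell_k(\tilde x_k)+\langle G_k,x-\tilde x_k\rangle\qquad(x\in\widetilde Q).$$
Projecting $y_k$ onto $Q$ does not increase its distance to $\tilde x_k$. Hence $f(\tilde x_k)\le\ell_k(\tilde x_k)+\mu_k\|G_k\|^2/2+\delta(\mu_k)$, and
$$f(x)+\langle z_k,F(x)\rangle\ge f(\tilde x_k)-\delta(\mu_k)+\frac{\mu_k}2\|G_k\|^2+\langle G_k,x-y_k\rangle .\tag{3}$$

Add (3) at the points $x$, $x_*$ and $x_{k-1}$ with weights $\alpha_k$, $\kappa\beta_k$ and $B_k-w_k$. At the last two points $F\le0$. Put $\Pi_k=\frac12\|u_k-x\|^2+\frac\kappa2\|v_k-x_*\|^2$. The definitions of $y_k$ and $\mu_k$ give
$$\begin{aligned}
&\alpha_k\big(f(x)+\langle z_k,F(x)\rangle\big)+\kappa\beta_kf_*+(B_k-w_k)f(x_{k-1})-B_kf(\tilde x_k)+B_k\delta(\mu_k)\\
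&\qquad\ge\frac{\alpha_k^2+\kappa\beta_k^2}{2}\|G_k\|^2+\alpha_k\langle G_k,x-u_{k-1}\rangle+\kappa\beta_k\langle G_k,x_*-v_{k-1}\rangle=\Pi_k-\Pi_{k-1}.
\end{aligned}$$
By step 5 and convexity,
$$W_kf(x_k)+\Pi_k\le W_{k-1}f(x_{k-1})+\Pi_{k-1}+\alpha_k\big(f(x)+\langle z_k,F(x)\rangle\big)+\kappa\beta_kf_*+B_k\delta(\mu_k).$$
Sum over $k$, use $\Pi_N\ge0$ and $(W_N-A_N)(f(x_N)-f_*)\ge0$, and divide by $A_N$. ∎

The proof uses only one pair $(\delta(\mu_k),1/\mu_k)$ at step $k$. It therefore also covers oracles whose model depends on the requested accuracy.

For fixed $(\delta,L)$, the schedule $\kappa=0$, $\alpha_k=B_k=1/L$ gives the non-accelerated method of [1] with a constant step. Its cost is
$$\frac{LD^2}{2N}+\delta.\tag{4}$$

## Lower bound

Fix a profile, an integer $N\ge1$ and radii $0<R\le D$.

**Definition 4.** An *instance* is a problem (1), of any dimension and with any number of constraints, together with a point $x_0\in Q$ and an oracle with the given profile. We require that $\widetilde Q$ lie within distance $D$ of $x_0$ and that some solution lie within distance $R$.

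A *method* knows $\widetilde Q$, $F$, $x_0$ and the parameters. It may use randomness and unlimited computation. It calls the oracle at most $N$ times and returns $\hat x\in Q$ and $\hat z\in\mathbb R^m_+$. We write
$$E_N=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\,[f(\hat x)+g(\hat z)].$$

Our hard functions are maxima of affine pieces in different coordinates, as in [18]. The next definition collects their parameters.

**Definition 5.** A *chain of value $e$* consists of real numbers $s_k,U_k$ and nonnegative numbers $\gamma_k,r_k,\xi_k$, $1\le k\le N$, such that
$$\begin{gathered}
U_1\ge\dots\ge U_N\ge0,\qquad U_k+\chi(\gamma_k)\le s_k,\qquad s_k\le U_{k-1}\quad(k\ge2),\\
s_k\le\gamma_kr_k,\qquad s_k+e\le\gamma_k\xi_k,\qquad\sum_k r_k^2\le R^2,\qquad\sum_k\xi_k^2\le D^2 .
\end{gathered}\tag{5}$$
The chain is *strict* if all inequalities in (5) are strict. Let $e_*$ be the supremum of the values of chains.

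The $k$th piece will have height $s_k$ and slope $-\gamma_k$, and its model can conceal anything below the level $U_k$. All pieces are at most $0$ at the point $r$ and at most $-e$ at the point $\xi$.

In the variables $e,s_k,U_k,\gamma_k^2,r_k^2,\xi_k^2$, maximizing $e$ subject to (5) is a convex program, because the geometric mean is concave. We read a schedule off its multipliers, following the constructive approach of Drori and Taylor [17].

**Lemma 1.** *We have $0<e_*<\infty$. There are strict chains with values arbitrarily close to $e_*$, and there is a schedule of cost at most $e_*$.*

*Proof.* Take $\mu>0$ with $\delta(\mu)<\infty$. Every chain satisfies
$$e\le\gamma_1D-\chi(\gamma_1)\le\frac{D^2}{2\mu}+\delta(\mu).$$
Next choose $C>0$ such that $\chi(\gamma)<C\gamma^2$ for all small $\gamma>0$. Put
$$\gamma_k=\gamma,\quad U_k=(2N-2k+1)C\gamma^2,\quad s_k=U_k+C\gamma^2,\quad r_k=\xi_k=R/\sqrt{2N}.$$
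For small $\gamma$ and then small $e>0$, this is a strict chain. Taking convex combinations with it, in the variables above, proves the claim about strict chains.

A convex program with a finite value and a strictly feasible point has nonnegative multipliers for which the supremum of the Lagrangian equals that value [21, §28]. Thus $e_*$ is the supremum of
$$\begin{aligned}
e&+\sum_k B'_k\big(s_k-U_k-\chi(\gamma_k)\big)+\sum_{k\ge2}\big[C_k(U_{k-1}-s_k)+P_k(U_{k-1}-U_k)\big]+P_{N+1}U_N\\
&+\sum_k\big[\lambda_k(\gamma_k\xi_k-s_k-e)+\rho_k(\gamma_kr_k-s_k)\big]+a\Big(D^2-\sum_k\xi_k^2\Big)+b\Big(R^2-\sum_kr_k^2\Big),
\end{aligned}$$
where each $\gamma_k$ ranges over the domain of $\chi$.

The coefficients of the free variables $e,s_k,U_k$ must vanish. With $C_1=P_1=C_{N+1}=0$, this means
$$\sum_k\lambda_k=1,\qquad B'_k=C_k+\lambda_k+\rho_k,\qquad B'_k+P_k=C_{k+1}+P_{k+1}.$$
By induction, $B'_k+P_k=\sum_{i\le k}(\lambda_i+\rho_i)$. Finiteness of the supremum also forces $a>0$, and forces all $\rho_k=0$ if $b=0$. Define
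$$\kappa=\frac ba,\qquad\alpha_k=\frac{\lambda_k}{2a},\qquad\beta_k=\frac{\rho_k}{2b},\qquad B_k=\frac{B'_k}{2a},$$
with $\beta_k=0$ if $b=0$. Then $w_k=(\lambda_k+\rho_k)/(2a)$, so $w_k\le B_k\le W_k$. Also $A_N=1/(2a)$.

Maximizing over $\xi_k$ and $r_k$ leaves
$$e_*=\frac1{A_N}\Big[\frac{D^2+\kappa R^2}2+\sum_k\sup_{\gamma}\Big(\frac{(\alpha_k^2+\kappa\beta_k^2)\gamma^2}{2}-B_k\chi(\gamma)\Big)\Big].$$
If $w_k=0$, the inner supremum is nonnegative. If $w_k>0$, it equals $B_k\delta(\mu_k)$ by biconjugation, since the profile is closed, convex and nondecreasing. So the cost is at most $e_*$. ∎

**Lemma 2.** *Given a strict chain of value $e>0$ and a sufficiently small $\varepsilon>0$, every method has expected dual error at least $(1-\varepsilon)(e-\varepsilon)$ on some instance with linear constraints.*

*Proof.* **The problem.** Take $\varepsilon<\min\{1,e\}$ so small that, for all $k$,
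$$U_k+\chi(\gamma_k)+\gamma_k\varepsilon\le s_k,\qquad s_k+\varepsilon\le\gamma_kr_k .$$
Take $\Lambda>0$ so large that $\sum r_k^2+(\varepsilon/\Lambda)^2\le R^2$ and $\sum\xi_k^2+(e/\Lambda)^2\le D^2$. Take integers $m\ge e/\varepsilon$ and $n\ge N+ND^2/\varepsilon^3$.

Let $\widetilde Q$ consist of the points $(x,t)\in\mathbb R^n_+\times\mathbb R^m_+$ of norm at most $D$. The starting point is the origin, and the constraints are $t_l-\varepsilon/\Lambda\le0$ for $1\le l\le m$. Slater's condition holds.

Draw distinct indices $i_1,\dots,i_N\in\{1,\dots,n\}$ uniformly at random. Independently, draw a uniform $j\in\{1,\dots,m\}$. Put
$$\varphi_k(x,t)=\max_{l\le k}\,(s_l-\gamma_lx_{i_l}),\qquad f=\max\{\varphi_N,\,-\Lambda t_j\}.$$
On $Q$ we have $f\ge-\varepsilon$. Equality holds at the point with $x_{i_k}=r_k$, $t_j=\varepsilon/\Lambda$ and all other coordinates zero. So $f_*=-\varepsilon$, and a solution lies within distance $R$.

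**The oracle.** For a query $y$, let $k(y)$ be the least $k$ with $y_{i_k}\le\varepsilon$, and return $\varphi_{k(y)}$. If there is no such $k$, put $k(y)=\infty$ and return $f$.

To check the model inequality, let $k=k(y)<\infty$. Clearly $\varphi_k\le f$. On the nonnegative orthant, every piece of $f$ omitted from $\varphi_k$ is at most $U_k$. At a point at distance $d$ from $y$, for every $\mu>0$,
$$\varphi_k+\frac{d^2}{2\mu}+\delta(\mu)\ge s_k-\gamma_k(\varepsilon+d)+\frac{d^2}{2\mu}+\delta(\mu)\ge s_k-\gamma_k\varepsilon-\chi(\gamma_k)\ge U_k .$$
Thus the oracle has the required profile.

**The index $j$ stays hidden.** We use the usual coupling for randomized methods; compare [20]. Consider an auxiliary run in which the $k$th query $y^k$ is answered by $\varphi_{\min\{k,k(y^k)\}}$. In this run, $y^k$ depends only on the random seed and on $i_1,\dots,i_{k-1}$. At most $D^2/\varepsilon^2$ of its coordinates exceed $\varepsilon$. Therefore the event
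$$\mathcal G=\{y^k_{i_k}\le\varepsilon\text{ for every query }y^k\}$$
has probability at least $1-ND^2/(\varepsilon^2(n-N))\ge1-\varepsilon$. On $\mathcal G$, the auxiliary and real runs coincide. The auxiliary run and $\mathcal G$ are independent of $j$.

**The dual error.** Evaluate the Lagrangian at the point of $\widetilde Q$ with $x_{i_k}=\xi_k$, $t_j=e/\Lambda$ and all other coordinates zero. There $f=-e$, so every $z\ge0$ satisfies
$$g(z)+f_*\ge e-\varepsilon+\frac1\Lambda\Big(\varepsilon\sum_lz_l-ez_j\Big).\tag{6}$$
Since $m\ge e/\varepsilon$, the bracket has a nonnegative average over $j$. The expected dual error conditional on $\mathcal G$ is therefore at least $e-\varepsilon$. Outside $\mathcal G$ the dual error is nonnegative. Hence some choice of the indices gives the claimed bound. ∎

**Theorem 2.** *For every profile, every $N\ge1$ and all $0<R\le D$,*
$$E_N=e_*=\min_{\text{schedules}}\ \frac1{A_N}\Big[\frac{D^2+\kappa R^2}{2}+\sum_{k:\,w_k>0}B_k\delta(\mu_k)\Big].$$
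*Algorithm 1 with an optimal schedule attains this value. The minimax dual error is also $E_N$. If $R=D$, so is the minimax primal error.*

*Proof.* By Lemmas 1 and 2, the minimax dual error is at least $e_*$. It is at most $E_N$. By Theorem 1, $E_N$ is at most the cost of any schedule, and Lemma 1 supplies a schedule of cost at most $e_*$. All these quantities therefore coincide.

For $R=D$, repeat the construction of Lemma 2 with the redundant constraints $t_l\le D$. Now $f_*\le-e$. At the output $(\hat x,\hat t)$ we have $f\ge-\Lambda\hat t_j$. On $\mathcal G$, the average of this bound over $j$ is at least $-\Lambda D/\sqrt m$. Let $m\to\infty$, then $\varepsilon\to0$ and $e\to e_*$. ∎

**Remark.** If only strong duality is required, as in [1], one linear constraint suffices for the dual lower bound. Take $m=1$ and the constraint $t\le0$. Then $f_*=0$, and $\Lambda$ is an optimal multiplier. Inequality (6) becomes $g(z)+f_*\ge e(1-z/\Lambda)_+$. The auxiliary run does not depend on $\Lambda$, so we may let $\Lambda\to\infty$.

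## Lower bound for affine models

The functions in Lemma 2 are nonsmooth and have large multipliers. We next show that, for deterministic methods and vanishing noise, these features account for at most a factor of two asymptotically. The smoothing argument follows [19]. Write $E_N(\delta,L)$ for the minimax value with fixed $(\delta,L)$.

**Theorem 3.** *Fix $L>0$ and $0<R\le D$, and let $\delta_N\to0$. For every deterministic method making $N$ calls, even at points outside $\widetilde Q$, there is an instance with the following properties.*

- *The gradient of $f$ is $L$-Lipschitz on the whole space, and the constraints are linear.*
- *The oracle returns affine $(\delta_N,L)$-models that are valid on the whole space.*
- *The dual error is at least $(1-o(1))E_N(\delta_N,L/2)$, where $o(1)$ does not depend on the method.*

*Moreover, $E_N(\delta_N,L/2)\ge\frac12E_N(\delta_N,L)$.*

*Proof.* Write $\delta=\delta_N$. Halving $e,s_k,U_k,\gamma_k$ turns a chain for $(\delta,L)$ into a chain for $(\delta,L/2)$. This proves the last claim.

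Fix $\eta\in(0,1)$. By Theorem 2 and (2), there is a chain for $(\delta,L/2)$ with radii $(1-\eta)R$ and $(1-\eta)D$ whose value is $e\ge(1-\eta)^3E_N(\delta,L/2)$. By (4), $e\to0$. Put $\varepsilon=\eta R/D$ and $\Lambda=\sqrt{\varepsilon Le}$.

Let $\widetilde Q$ be the ball of radius $D$ about $x_0=0$ in $\mathbb R^{2N}\times\mathbb R^{N+1}$. Pairs of linear inequalities force the second block to vanish. We will choose orthonormal vectors $\omega_1,\dots,\omega_N$ in the first block and a unit vector $\omega_0$ in the second. Put
$$\varphi_k(x)=\max_{1\le l\le k}\big(s_l-\gamma_l\langle\omega_l,x\rangle\big),\qquad\varphi(x)=\max\{\varphi_N(x),-\Lambda\langle\omega_0,x\rangle\}.$$
Let $f(x)=\min_q[\varphi(q)+\frac L2\|x-q\|^2]$ be the Moreau envelope of $\varphi$. It is convex and has an $L$-Lipschitz gradient.

For a query $y$, take the least $k\in\{1,\dots,N\}$ such that $y\perp\omega_k,\dots,\omega_N,\omega_0$. Return the linearization $\ell_y$ at $y$ of the envelope of $\varphi_k$. If there is no such $k$, return the linearization of $f$, which is a $(0,L)$-model. In both cases $\ell_y\le f$.

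In the first case, let $q$ attain the minimum that defines the envelope of $\varphi_k$ at $y$. Then $L(q-y)$ is a convex combination of $\gamma_1\omega_1,\dots,\gamma_k\omega_k$. Hence $\varphi_k(q)\ge s_k-\gamma_k^2/L\ge U_k-\delta$, while the omitted pieces are at most $U_k$ at $q$. It follows that, for all $x$,
$$f(x)\le\varphi_k(q)+\delta+\frac L2\|x-q\|^2=\ell_y(x)+\frac L2\|x-y\|^2+\delta .$$

At the $k$th call, choose $\omega_k$ orthogonal to the first $k$ queries and to $\omega_1,\dots,\omega_{k-1}$. After the method stops, choose $\omega_0$ orthogonal to all queries and to the gradient of the linear function $\langle\hat z,F(\cdot)\rangle$. The dimensions permit these choices. The $k$th answer depends only on the query and on $\omega_1,\dots,\omega_k$, so the run is consistent with the final instance.

On $Q$, the last piece of $\varphi$ gives $f\ge-\Lambda^2/(2L)=-\varepsilon e/2$. The point
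$$x_*=\sum_{k=1}^N\big((1-\varepsilon)r_k+\varepsilon\xi_k\big)\omega_k$$
has norm at most $R$. It attains this bound, as we see by taking $q=x_*+(\Lambda/L)\omega_0$.

Finally, consider $\sum_{k=1}^N\xi_k\omega_k+(e/\Lambda)\omega_0$. Its squared norm is at most $(1-\eta)^2D^2+e/(\varepsilon L)$, so it lies in $\widetilde Q$ for large $N$. At this point $f\le-e$ and $\langle\hat z,F\rangle=0$. The dual error is therefore at least $(1-\varepsilon/2)e$. Let $\eta\to0$. ∎

## Analysis of the results

We first evaluate $E_N$ for fixed $(\delta,L)$. Put
$$H(n)=\max_{0\le\gamma\le\sqrt{2L\delta}}\Big[\delta-\frac{\gamma^2}{2L}+\frac{\gamma D}{\sqrt n}\Big]=\begin{cases}D\sqrt{2L\delta/n},&\delta\le LD^2/(2n),\\[2pt] \delta+LD^2/(2n),&\delta\ge LD^2/(2n).\end{cases}$$
Let $1=\theta_1<\theta_2<\dots$ be the coefficients of the fast gradient method, defined by $\theta_k^2=\sum_{i\le k}\theta_i$.

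**Theorem 4.** *For fixed $\delta\ge0$ and $L>0$, the following hold.*

*(a) For every integer $j$ with $1\le j\le N/2$, and $n=N-2j+1$,*
$$\max\Big\{H(N),\frac{LRD}{2N^2}\Big\}\le E_N\le H(n)+\frac{2LRD}{\sqrt{j^3n}} .$$

*(b) If $\delta\ge LD^2/(2N)$, then $E_N=\delta+LD^2/(2N)$ for every $R\in(0,D]$.*

*(c) If $R=D$, then*
$$E_N=\min_{T\ge1}\ \frac{LD^2/2+\delta\sum_{k\le N}\min\{\theta_k,T\}^2}{\sum_{k\le N}\min\{\theta_k,T\}} .$$

*Proof.* For the lower bounds, use chains with $\gamma_k=\gamma$ and $\xi_k=D/\sqrt N$. First let $\gamma$ attain $H(N)$, and take $U_k=r_k=0$ and $s_k=\gamma^2/(2L)-\delta$. This chain has value $H(N)$. Together with (4), it proves (b). Next take
$$\gamma=\frac{LR}{N^{3/2}},\quad U_k=\frac{(N-k)\gamma^2}{2L},\quad s_k=U_k+\frac{\gamma^2}{2L},\quad r_k=\frac{R}{2\sqrt N}.$$
This is a chain of value $\gamma(D-R/2)/\sqrt N\ge LRD/(2N^2)$.

For the upper bound in (a), take any chain. Put $d_k=(\gamma_k^2/(2L)-\delta)_+$, and let $\tau$ be the $2j$th largest of these numbers. We claim that
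$$j^3\tau^2\le2LR^2(\delta+\tau).\tag{7}$$
Assume $\tau>0$, and choose $k_1<\dots<k_{2j}$ with $d_{k_i}\ge\tau$. Let $S_i=\sum_{l\ge i}d_{k_l}$. The first line of (5) gives $s_{k_i}\ge S_i$. Moreover,
$$\sum_{i\le j}\frac{d_{k_i}}{S_i^2}\le\sum_{i\le j}\Big(\frac1{S_{i+1}}-\frac1{S_i}\Big)\le\frac1{j\tau}.$$
By Cauchy–Schwarz, $\sum_{i\le j}S_i^2/d_{k_i}\ge j^3\tau$. Hence
$$R^2\ge\sum_{i\le j}\frac{S_i^2}{2L(\delta+d_{k_i})}\ge\frac{\tau}{2L(\delta+\tau)}\,j^3\tau,$$
which is (7).

At least $n$ indices have $d_k\le\tau$. By (7), they satisfy
$$\gamma_k\le\sqrt{2L(\delta+\tau)}\le\sqrt{2L\delta}+2LRj^{-3/2}.$$
One of them has $\xi_k\le D/\sqrt n$. For that index, (5) gives
$$e\le\delta-\frac{\gamma_k^2}{2L}+\frac{\gamma_kD}{\sqrt n}\le H(n)+\frac{2LRD}{\sqrt{j^3n}} .$$

For (c), take an optimal schedule and replace $(\kappa,\alpha_k,B_k)$ by $(0,\ w_k/(1+\kappa),\ B_k/(1+\kappa))$. No $\mu_k$ increases, because $w_k^2\le(1+\kappa)(\alpha_k^2+\kappa\beta_k^2)$. Since $R=D$ and $W_N\ge A_N$, the cost does not increase either. So we may assume $\kappa=0$.

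Put $c_k=L\alpha_k$. Finite cost requires $\max\{c_k,c_k^2\}\le LB_k\le\sum_{i\le k}c_i$. By induction, $c_k\le\theta_k$. We also obtain $E_N>\delta$ and
$$0\ge\frac{LD^2}2+\sum_k\big(\delta\max\{c_k,c_k^2\}-E_Nc_k\big).$$
On $[0,\theta_k]$, the $k$th summand is least at $\min\{\theta_k,T\}$, where $T=\max\{1,E_N/(2\delta)\}$. For $\delta=0$, take $T=\theta_N$. This proves "$\ge$" in (c).

Conversely, let $c_k=\min\{\theta_k,T\}$ with $T\ge1$. For $i\le k$ we have $c_i\ge\theta_ic_k/\theta_k$, so $\sum_{i\le k}c_i\ge\theta_kc_k\ge c_k^2$. Thus $\kappa=0$, $\alpha_k=c_k/L$, $B_k=c_k^2/L$ is a schedule with the stated cost. ∎

**Corollary 1.** *For $N\ge2$, up to absolute constants,*
$$E_N\asymp\frac{LRD}{N^2}+D\sqrt{\frac{L\delta}N}+\delta .$$
*If $N\to\infty$ and $\delta N^3/(LR^2)\to\infty$, then $E_N/H(N)\to1$.*

*Proof.* We have $H(n)\le\sqrt{N/n}\,H(N)$ and $H(N)\asymp D\sqrt{L\delta/N}+\delta$. For the first claim, take $j=\lceil N/4\rceil$ in (a). For the second, (b) lets us assume $H(N)=D\sqrt{2L\delta/N}$. Taking $j=\lceil\eta N\rceil$ gives $\limsup E_N/H(N)\le(1-2\eta)^{-1/2}$ for every $\eta\in(0,1/2)$. ∎

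These results show how much room the bounds of [1] leave.

- When $\delta\le LR^2/N^3$, the fast bound of [1] can be improved by a factor of order $D/R$, and by no more.
- The term $H(N)$ does not involve $R$. It remains however close the starting point is to a primal solution.
- When $\delta\ge LD^2/(2N)$, the non-accelerated method of [1] with step $1/L$ is exactly optimal.
- When $R=D$, it is exactly optimal to accelerate and then hold the weights constant. A switching rule of this kind was proposed in [4].

Dual recovery is also harder than primal minimization. Theorem 1 with $x=x_*$ and a schedule for $D=R$ gives primal error $O(LR^2/N^2+R\sqrt{L\delta/N}+\delta)$ on any domain. In contrast, $E_N\to\infty$ as $D\to\infty$. No bound on the dual error can depend on $L,\delta,R,N$ alone.

We now turn to the models used by universal methods. For $0<\nu\le1$, let $p=1+1/\nu$ and
$$I(\kappa)=\int_0^\infty\big((1+\sigma)^2+\kappa\sigma^2\big)^{-p/2}d\sigma,\qquad\Phi_\nu(R,D)=\min_{\kappa\ge0}\,(D^2+\kappa R^2)^{(1+\nu)/2}\big(pI(\kappa)\big)^\nu .$$
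The minimum is attained, since $I(\kappa)\ge5^{-p/2}\kappa^{-1/2}$ for $\kappa\ge1$.

**Theorem 5.** *For models with Hölder error $\frac M{1+\nu}\|x-y\|^{1+\nu}$, $0<\nu\le1$, and every $N\ge1$,*
$$E_N\le M\,\Phi_\nu(R,D)\,N^{-(1+3\nu)/2}.$$
*For fixed $M,\nu,R,D$, the ratio of the two sides tends to $1$ as $N\to\infty$. Moreover,*
$$\Phi_\nu(R,D)=(1+\nu)^\nu D^{1+\nu}\quad\text{if and only if}\quad\frac{R^2}{D^2}\ge\frac{2\nu^2}{(1+\nu)(1+2\nu)} .$$

*Proof.* Write $c=M^{-1/\nu}/p$, $K=D^2+\kappa R^2$ and $V(\sigma)=(1+\sigma)^2+\kappa\sigma^2$.

**Upper bound.** The argument follows the pattern of Carlson's inequality [23]. Take a chain of value $e>0$. Then $s_k\ge0$ and $\gamma_k>0$. Put $\sigma_k=s_k/e$ and $\sigma_{N+1}=0$. By (5), $c\gamma_k^p\le e(\sigma_k-\sigma_{k+1})$. Since $V$ increases, the numbers $T_k=V(\sigma_k)/\gamma_k^2$ satisfy
$$\sum_kT_k\le\frac K{e^2},\qquad\sum_kT_k^{-p/2}\le\frac ec\sum_k\frac{\sigma_k-\sigma_{k+1}}{V(\sigma_k)^{p/2}}\le\frac ec\,I(\kappa).$$
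Jensen's inequality for $T\mapsto T^{-p/2}$ gives
$$e^{p-1}\le\frac{K^{p/2}I(\kappa)}{c\,N^{1+p/2}}.\tag{8}$$
Raise this to the power $\nu=1/(p-1)$ and minimize over $\kappa$.

**Lower bound.** Define
$$I_D=\int_0^\infty(1+\sigma)^2V^{-p/2-1}d\sigma,\qquad I_R=\int_0^\infty\sigma^2V^{-p/2-1}d\sigma .$$
Then $I=I_D+\kappa I_R$ and $I'(\kappa)=-pI_R/2$. At a minimizing $\kappa$, the first-order condition is $I_R/I\le R^2/K$, with equality if $\kappa>0$. Therefore
$$KI_R/I\le R^2,\qquad KI_D/I=D^2.\tag{9}$$

Fix $\eta\in(0,1)$ and put $N'=\lceil(1+\eta)N\rceil$. Let $\bar e$ give equality in (8) with $N'$ in place of $N$, and put $e=(1-\eta)\bar e$. Define $\sigma_1>\dots>\sigma_{N+1}=0$ by
$$\int_0^{\sigma_k}V^{-p/2}d\sigma=\frac{N+1-k}{N'}\,I .$$
These points stay in a bounded interval as $N\to\infty$. Hence, uniformly in $k$,
$$\sigma_k-\sigma_{k+1}=(1+o(1))\,I\,V(\sigma_k)^{p/2}/N'.$$
Set
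$$s_k=e\sigma_k,\quad U_k=e\sigma_{k+1},\quad c\gamma_k^p=s_k-U_k,\quad r_k=\frac{s_k}{\gamma_k},\quad\xi_k=\frac{s_k+e}{\gamma_k}.$$
Only the two radius conditions in (5) remain to be checked. Substitution gives
$$\frac{e^2}{\gamma_k^2}=\big((1-\eta)^{2-2/p}+o(1)\big)\frac KI\,V(\sigma_k)^{-p/2-1}(\sigma_k-\sigma_{k+1}).$$
Up to the first factor, $\sum r_k^2$ and $\sum\xi_k^2$ are thus Riemann sums for parts of $KI_R/I$ and $KI_D/I$. By (9), both conditions hold for large $N$. Letting $\eta\to0$ proves asymptotic equality.

**The threshold.** The construction works for every $\kappa$ that satisfies (9), so every such $\kappa$ is a minimizer. At $\kappa=0$ we have $I=\nu$, $pI=1+\nu$ and
$$\frac{I_R}{I}=\frac2{p(p+1)}=\frac{2\nu^2}{(1+\nu)(1+2\nu)}.$$
So $\kappa=0$ is a minimizer exactly under the stated condition. ∎

Below this threshold, knowledge of $R$ improves the leading term. Indeed, $I(\kappa)\le\pi/(2\sqrt\kappa)$, and the choice $\kappa=D^2/R^2$ gives
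$$E_N=O\big(MR^\nu D\,N^{-(1+3\nu)/2}\big).$$
The universal form of the bound in [1] has $D^{1+\nu}$ in place of $R^\nu D$.

## Conclusion

For inexact convex models in the Euclidean, dimension-free setting, the minimax duality gap is the value of the convex program defined by (5). Its feasible points give hard instances, and its multipliers give an optimal method. This determines how far the bounds of [1] can be improved in their dependence on the noise and on the two radii.

Unlike the methods of [1], Algorithm 1 is not adaptive: its optimal schedule uses $N$, $R$, $D$ and the profile. We have not determined the price of adaptivity, the answer for other norms, or the exact value for affine models.
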